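\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\sF}{\mathsf F}
\newcommand{\sS}{\mathsf S}
\newcommand{\sG}{\mathsf G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Minimax Risk of Knowledge Distillation: A Converse to Data Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A teacher model carries prior knowledge that a smaller student may be unable to represent. We determine how much this knowledge is worth. The data distribution lies in a teacher class that is convex, that is, closed under ensembling. The student class and its bounded loss are arbitrary. We show that the minimax excess risk of the student from $n$ labeled examples equals, up to logarithmic factors in the sample size and in the risk, the error of the best procedure that sees the true teacher exactly but obeys the data-processing inequality for $n$ examples. In the same sense it equals a single-letter rate--distortion quantity, and also the larger of a two-point modulus and a local entropy rate. Hence Fano's method is nearly tight for every such problem, whereas earlier general bounds differ polynomially. The logarithmic gap to the single-letter bound can occur, and convexity cannot be dropped. In a Gaussian case study, the error of the teacher and the resolution of the student class multiply.
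\end{abstract}

\begin{IEEEkeywords}
Knowledge Distillation, Minimax Risk, Algorithm Stability, Rate--Distortion Theory, Local Entropy
\end{IEEEkeywords}

\section{Introduction}
Knowledge distillation \cite{hinton} trains a small \emph{student} on the predictions of a larger \emph{teacher}. Its benefit has been attributed to privileged information \cite{lopez}, to favorable data geometry \cite{phuong}, to variance reduction \cite{menon,dao}, and to faster optimization \cite{xie}. Li and He \cite{li} bound the generalization gap of the student through a Kullback--Leibler (KL) divergence between two training pipelines, which splits into a \emph{dataset shift} and an \emph{algorithm shift}. Their upper and lower bounds do not meet, and they ask for a sharper theory. Behind this request lies a basic question. Suppose that the teacher class contains the truth and the student class does not. How close to the best student can one get from $n$ labeled examples?

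Minimax theory answers this question at two extremes. When the student can represent the truth and the loss is a squared Hellinger or Euclidean distance, the rate is set by metric entropy \cite{lecam,birge,yang,neykov,pathak}. When the student is one number that estimates a linear functional over a convex class, the rate is set by a two-point modulus \cite{donoho,juditsky,polyanskiy}. A student of intermediate capacity falls under neither theory. Hu and Peale \cite{hupeale} treat pairs of classes in a distribution-free setting, but their learner may leave the student class. For a fixed input law, entropy bounds for the related task of fooling a class of tests are tight only up to powers of the accuracy \cite{hpr}. The most general result we know is due to Chen et al.\ \cite{chen}, building on \cite{foster21}. For convex classes, and even for interactive data, it places the sample complexity between the maximum and the product of a modulus term and a global entropy term. In nonparametric problems these two bounds differ polynomially.

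This work closes that gap for i.i.d.\ data, up to logarithms. The idea is to compare the two shifts of \cite{li} instead of adding them. Call a procedure that maps teachers to students \emph{stable} if changing the teacher moves its output, in KL divergence, by no more than it moves a dataset of size $n$. Every learner is stable, by data processing. We prove a converse: over a convex teacher class, the guarantee of any stable procedure is matched, within a factor $O(\log n)$, by a learner that sees only $O(n\log n)$ examples. The lower bound behind this equivalence is the classical rate--distortion form of Fano's inequality, applied to excess risk in \cite{hafez}. The upper bound borrows two devices from bandit theory: tracking the information about a near-optimal action \cite{russo,dong}, and replacing models by their conditional means \cite{foster22}. The new step is to compress the target action repeatedly, using fresh data each time, until it depends on the data alone. The resulting chain recalls the teacher assistants of \cite{mirzadeh}.

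Our second contribution is a geometric form of the result. For every student, the rate is the larger of a two-point modulus and a local entropy rate, which joins the two classical theories. A Gaussian case study then gives an explicit product rule. Finally, we determine the order of the logarithmic loss and show that convexity is needed.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}
Logarithms are natural unless a base is shown. We write $\KL(\cdot\|\cdot)$ for KL divergence, $I(\cdot\,;\cdot)$ for mutual information, and $Z^t=(Z_1,\dots,Z_t)$. A \emph{prior} $\pi$ is always finitely supported. Under a prior on distributions, $P\sim\pi$ is random and $Z$ denotes one draw from $P$.

\subsection{Teacher, Student, and Minimax Risk}
\paragraph{Teacher Class} Let $\mathcal Z=\mathcal X\times\mathcal Y$ be a standard Borel space. An input law $\mu$ and a soft-label predictor $f$ determine the law $\mu\otimes f$ of one labeled example, and we identify the teacher with this law. A \emph{teacher class} $\cT$ is any dominated family of laws on $\mathcal Z$. The real dataset $D_n=Z^n$ is i.i.d.\ from an unknown $P\in\cT$.

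In the main example $\mu$ is fixed, which models plentiful unlabeled data. Then $\cT$ is convex exactly when the predictors are closed under ensembling. This holds for smoothness classes, for convex hulls of networks, and for the class of all predictors, which expresses the absence of a teacher.

\paragraph{Student Class} Let $\cS$ be a finite set of students with an integrable loss $\ell$. No relation between $\cS$ and $\cT$ is assumed. Define
\begin{align*}
L_P(s)&=\E_{Z\sim P}\,\ell(s,Z),\\
\cE(s,P)&=L_P(s)-\min_{s'\in\cS}L_P(s'),
\end{align*}
and assume that the excess risk satisfies $\cE\le1$. The \emph{minimax risk} is
\begin{equation}
R_n=\inf_{\hat s}\ \sup_{P\in\cT}\ \E\,\cE(\hat s(D_n),P),
\end{equation}
where $\hat s$ ranges over randomized learners with values in $\cS$.

This is also the risk of distillation at its best. By Lemma~\ref{lem:minimax}, $R_n$ is the supremum of the Bayes risks. A Bayes learner forms the ensemble teacher $\hat P=\E[P\mid D_n]$ and returns a student that minimizes $L_{\hat P}$. Unlike in \cite{li}, the student may thus use unlimited pseudo-labeled data.

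The size of the problem enters our bounds only through the logarithm of $1+\Gamma$, where
\[
\Gamma=\min\Big\{\log|\cS|,\ \sup_\pi I(P;Z)\Big\}.
\]
With a fixed input law, $\Gamma\le\log|\mathcal Y|$ for all $\cT$ and $\cS$.

\section{Minimax Bounds via KL Divergence}
We first prove matching bounds in terms of stability, and then restate them in terms of local entropy. Complete proofs are in the Appendix.

\subsection{Matching Upper and Lower Bounds via Stability}
A \emph{distiller} assigns to each teacher $P\in\cT$ a distribution $q_P$ on $\cS$. It sees the teacher exactly, so without a constraint its excess risk can be zero.

\begin{definition}[Stable Distillation]
A distiller is \emph{$n$-stable} if, for all $P,Q\in\cT$,
\begin{equation}\label{eq:stable}
\underbrace{\KL(q_P\|q_Q)}_{\text{Algorithm Shift}}\ \le\ \underbrace{\KL(P^{\otimes n}\|Q^{\otimes n})}_{\text{Dataset Shift}}.
\end{equation}
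Let $\sS_n$ be the infimum of $\sup_P\E_{s\sim q_P}\cE(s,P)$ over $n$-stable distillers.
\end{definition}

The two names are adapted from \cite{li}. Here the algorithm shift compares the outputs of one procedure under two teachers. Averaging \eqref{eq:stable} over a prior leads to a simpler quantity.

\begin{definition}[Single-Letter Bound]
For $t\ge0$, let
\begin{equation}\label{eq:F}
\sF_t=\sup_\pi\ \min\big\{\E\,\cE(V,P):\ I(P;V)\le t\,I(P;Z)\big\},
\end{equation}
where the minimum is over kernels from $P$ to $V\in\cS$.
\end{definition}

The inner problem is a distortion--rate function, evaluated at $t$ times the information in one example.

\begin{theorem}[Converse to Data Processing]\label{thm:main}
Let $\cT$ be convex. For integers $n,A\ge2$, put $J=\lceil\log_A(n^3(1+\Gamma))\rceil$. Then
\begin{align}
\sF_n&\le\sS_n\le R_n,\label{eq:lower}\\
R_{AJn}&\le(J+1)\,\sF_n+\frac1n.\label{eq:upper}
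\end{align}
\end{theorem}

\begin{proof}[Proof Sketch]
The chain \eqref{eq:lower} is data processing. For \eqref{eq:upper}, fix a prior. Suppose that a good student $V$ can be chosen using the data and $h$ nats of extra information about $P$. Fresh examples reveal at most $h$ nats about $V$ in total, so one of the next $An$ reveals at most $h/(An)$. At that moment, average all teachers consistent with $V$ and the data. By convexity the average is a teacher. By \eqref{eq:F} it can be distilled using only $h/A$ nats, at an additional risk of $\sF_n$. After $J$ rounds the extra information is negligible.
\end{proof}

Suppose that $\Gamma\le n$. With $A=2$, the error of any $n$-stable distiller is attained within a factor $O(\log n)$, plus $1/n$, from $O(n\log n)$ examples. With $A=\lceil n^\eta\rceil$ and $0<\eta\le1$, the factor is $O(1/\eta)$. Thus $R_n$, $\sS_n$ and $\sF_n$ have the same polynomial rate, down to $1/n$. In particular, a convex teacher class improves the exponent of the student's rate if and only if it improves the exponent of \eqref{eq:F}.

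\begin{remark}[Infinite Student Classes]
If $\sup_\pi I(P;Z)$ is finite, Theorem~\ref{thm:main} holds for every $\cS$ that is totally bounded under $\sup_P|L_P(s)-L_P(s')|$. Indeed, rounding to a finite $\eta$-net changes each of the three quantities by at most $\eta$.
\end{remark}

\begin{remark}[Arbitrary Norms]\label{rem:norm}
Let $T$ be an affine map from $\cT$ to a normed space containing $\cS$, and replace $\cE(s,P)$ by $\|T(P)-s\|\le1$. Then Theorem~\ref{thm:main} holds with $2^{J+2}$ in place of $J+1$. Taking $A=\lceil n^\eta\rceil$ shows that \eqref{eq:F} also gives the right exponent for estimation in any norm.
\end{remark}

\subsection{A Geometric Form via Local Entropy}
Let $B(Q,r)=\{P\in\cT:\KL(P\|Q)\le r\}$ for $Q\in\cT$. The cost of naming a good student for a teacher in this ball is
\[
H_\eps(Q,r)=\min_q\ \sup_{P\in B(Q,r)}\ \log\frac1{q\{s:\cE(s,P)\le\eps\}},
\]
where $q$ is a distribution on $\cS$. This is a local version of the fractional covering entropy of \cite{chen}. It is at most $\log M$ if some list of $M$ students contains an $\eps$-optimal one for each teacher in the ball.

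\begin{definition}[Entropy Rate and Two-Point Modulus]
Let
\begin{align*}
\eps_n&=\inf\{\eps>0:H_\eps(Q,r)\le2nr+2\ \text{ for all }Q,r\},\\
\omega_n&=\sup_Q\ \sup_{P,P'\in B(Q,\frac1{8n})}\ \min_s\frac{\cE(s,P)+\cE(s,P')}2.
\end{align*}
\end{definition}

\begin{theorem}[Geometric Characterization]\label{thm:geo}
For every teacher class, $R_n\ge\frac12\max\{\eps_n,\omega_n\}$. If $\cT$ is convex and $n\ge\max\{3,\Gamma\}$, then for all $N\ge Cn\log^2n$,
\begin{equation}\label{eq:geo}
R_N\le C\log n\,\Big(\eps_n+\omega_n\log\log n+\frac1n\Big),
\end{equation}
where $C$ is a universal constant.
\end{theorem}

\begin{proof}[Proof Sketch]
We bound \eqref{eq:F} and apply Theorem~\ref{thm:main}. A teacher far from the prior mean contributes enough to $I(P;Z)$ to pay for naming its own student. The remaining teachers are served by a list of $O(\log n)$ students. Merging the list in pairs leaves one student, at a cost of $2\omega_n$ per round.
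\end{proof}

There are therefore only two obstacles to distillation. Either two indistinguishable teachers need different students, or some neighborhood of teachers needs more students than the data can index. The first is the obstacle of \cite{donoho}. The second is that of \cite{lecam,birge}, except that the entropy now counts students while the neighborhoods consist of teachers.

\subsection{A Gaussian Case Study of the Capacity Gap}
Let $X\sim\mu$ with $\mu$ known, and let $Y=f(X)+\xi$ with independent noise $\xi\sim\mathcal N(0,I_k)$. The function $f$ lies in a convex class $\cF_T$, and the loss is squared error. All teachers and students take values in the Euclidean ball of radius $1/2$. One example is a bounded version of the linear model of \cite{li}, with a convex set of weight matrices and low-rank students. Write $\|\cdot\|$ for the $L^2(\mu)$ norm, and define
\[
\sG_t=\sup_\pi\ \min\big\{\E\,\cE(V,f):\ I(f;V)\le t\,\E\|f-\E f\|^2\big\}.
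\]
Let $e_T(h)$ be the infimum of the largest cell diameter over partitions of $\cF_T$ into at most $e^h$ cells. Define $e_S(h)$ in the same way for $\cS$.

\begin{corollary}[Product Rule]\label{cor:gauss}
For integers $n,A\ge2$ and $J=\lceil\log_A(2n^3)\rceil$,
\begin{equation}\label{eq:gauss}
\sG_{n/2}\le R_n,\qquad R_{AJn}\le(J+1)\,\sG_{2n/5}+\frac1n.
\end{equation}
Moreover, for $t>0$,
\begin{equation}\label{eq:product}
\sG_t\le2\sup_{h\ge0}\ \underbrace{e_S(h)}_{\text{Student}}\ \underbrace{\min\big\{e_T(h),\sqrt{2h/t}\big\}}_{\text{Teacher}}.
\end{equation}
\end{corollary}

By \eqref{eq:gauss}, the rate depends only on the Euclidean geometry of the pair $(\cF_T,\cS)$. Suppose that $e_T(h)\le h^{-\beta}$ and $e_S(h)\le h^{-\alpha}$ with $0\le\beta\le\alpha<1/2$. Then \eqref{eq:product} gives, up to logarithms,
\begin{equation}\label{eq:rate}
R_n\lesssim n^{-(\alpha+\beta)/(2\beta+1)},
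\end{equation}
and under these assumptions the exponent cannot be improved. The same exponent is known for density estimation under Sobolev adversarial losses \cite{liang}. Here the two classes need not share any structure. Without a teacher, $\beta=0$ and the rate is $n^{-\alpha}$. For $0<\beta<\alpha$, the rate \eqref{eq:rate} is faster than both this rate and the teacher's own rate $n^{-2\beta/(2\beta+1)}$.

\subsection{Tightness and the Role of Convexity}

\begin{proposition}[Two Limits]\label{prop:tight}
The following hold with binary labels, a fixed input law, and the $0$--$1$ loss.

(a) For all integers $2\le A\le n$, there are a convex teacher class and a student class with
\[
R_{An}\ge\frac1{24}\Big\lfloor\frac{\log(An)}{2\log(256A)}\Big\rfloor\Big(\sF_n+\frac1n\Big).
\]

(b) For every $n\ge2$, there are a nonconvex teacher class and two students with $\sS_1=0$ and $\sF_{3\log(en)}\le1/n$, but $R_n\ge3/(128\sqrt n)$.
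\end{proposition}

\begin{proof}[Proof Sketch]
For (a), combine independent problems of geometrically growing dimension. Their risks add, but one information budget detects only a bounded number of them. For (b), hide the identity of the better student in an unknown parity.
\end{proof}

Let $n$ be large, $\Gamma\le n$, and $\log^2n\le A\le n$. Theorem~\ref{thm:main}, applied with $\lfloor\sqrt A\rfloor$, and part (a) show that the largest possible ratio of $R_{An}$ to $\sF_n+1/n$ has the exact order $\log n/\log A$.

\section{Conclusion and Future Work}
For convex teacher classes and arbitrary students, we characterized the minimax risk of distillation up to logarithmic factors. A target risk can be reached from data essentially when it can be reached from the teacher with an algorithm shift no larger than the dataset shift. Three questions remain open. We do not know whether the logarithm in the sample size is needed. Our learner comes from a minimax theorem and is not claimed to be efficient. Finally, the characterization does not cover adaptively chosen inputs.

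\onecolumn
\section{Appendix}

\subsection{Preliminary Tools}
We use the chain rule, data processing, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$. We also use the following fact. If $V$ has law $q_P$ given $P$, then for every distribution $\bar q$,
\begin{equation}\label{eq:radius}
I(P;V)\le\E\,\KL(q_P\|\bar q),\qquad\text{with equality for }\bar q=\E q_P.
\end{equation}
In particular, $I(P;Z)=\E\,\KL(P\|\E P)$.

\subsubsection{Reduction to priors}
\begin{lemma}\label{lem:minimax}
$R_n=\sup_\pi\min_{\hat s}\E\,\cE(\hat s(D_n),P)$.
\end{lemma}
\begin{proof}
Let $\lambda$ be a $\sigma$-finite measure dominating $\cT$. A learner is a tuple $(\phi_s)_{s\in\cS}$ of nonnegative elements of $L^\infty(\lambda^{\otimes n})$ that sum to one. These tuples form a convex, weak-$*$ compact set. The average risk is affine and weak-$*$ continuous in $\phi$, and affine in $\pi$. The minimax theorem \cite{fan} allows the minimum and the supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in one variable, and concave on a convex set in the other.
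\end{proof}

\subsubsection{A standard testing bound}
\begin{lemma}[Assouad]\label{lem:assouad}
Let $\theta$ be uniform on $\{\pm1\}^d$. Suppose that the data laws for any two values of $\theta$ that differ in one coordinate have KL divergence at most $1/2$. Then any guess of a coordinate is wrong with probability at least $1/4$.
\end{lemma}
\begin{proof}
Condition on the other coordinates. The two remaining laws are within total variation $1/2$, so every test has average error at least $1/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{The lower bounds}
Given a learner, let $q_P$ be the law of its output when $D_n\sim P^{\otimes n}$. This distiller is $n$-stable by data processing, so $\sS_n\le R_n$.

Now take an $n$-stable distiller and a prior. The mean $Q=\E P$ lies in $\cT$ by convexity. For $V\sim q_P$, \eqref{eq:radius} and \eqref{eq:stable} give
\[
I(P;V)\le\E\,\KL(q_P\|q_Q)\le n\,\E\,\KL(P\|Q)=n\,I(P;Z).
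\]
So $V$ is feasible in \eqref{eq:F}, and $\sF_n\le\sS_n$.

\subsubsection{One round of compression}
\begin{lemma}\label{lem:compress}
Let $\cT$ be convex and $\cT_0\subset\cT$ finite. Let $(P,V)$ have any law $w$ on $\cT_0\times\cS$, and let $Z$ have law $P$ given $(P,V)$. There is a kernel from $V$ to $V'\in\cS$ such that
\begin{equation}\label{eq:compress}
I(V;V')\le n\,I(V;Z),\qquad \E\,\cE(V',P)\le\E\,\cE(V,P)+\sF_n.
\end{equation}
The kernel can be chosen as a Borel function of $w$.
\end{lemma}
\begin{proof}
Let $\bar P=\E[P\mid V]$. It takes finitely many values, all in $\cT$. It is a function of $V$ and is the conditional law of $Z$ given $V$, so $I(\bar P;Z)=I(V;Z)$. Apply \eqref{eq:F} with the law of $\bar P$ as the prior. This gives a kernel from $\bar P$ to $V'$ with
\[
I(V;V')=I(\bar P;V')\le n\,I(V;Z),\qquad\E\,\cE(V',\bar P)\le\sF_n.
\]
The risk $L_P(s)$ is affine in $P$, and $V'$ is independent of $P$ given $V$. Hence
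\[
\E L_P(V')=\E L_{\bar P}(V')\le\E\min_sL_{\bar P}(s)+\sF_n\le\E L_{\bar P}(V)+\sF_n=\E L_P(V)+\sF_n.
\]
Subtracting $\E\min_sL_P(s)$ proves \eqref{eq:compress}.

Both $w$ and the kernel range over finite-dimensional compact sets, and all terms of \eqref{eq:compress} are continuous in them. For $I(V;Z)$ this follows by dominated convergence, since the entropy of $V$ given $Z=z$ is at most $\log|\cS|$. The feasible pairs therefore form a compact set with nonempty sections. The lexicographically least feasible kernel is a Borel function of $w$.
\end{proof}

\subsubsection{The upper bound}
Fix a prior. Draw $P$ from it, and let $Z_1,Z_2,\dots$ be i.i.d.\ with law $P$. For $j=0,\dots,J$ we construct a deterministic time $t_j\le jAn$ and a random student $V_j$ such that:
\begin{itemize}
\item[(i)] $V_j$ is a function of $P$, $Z^{t_j}$, and independent randomness;
\item[(ii)] $h_j:=I(P;V_j\mid Z^{t_j})\le n\Gamma A^{-j}$;
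\item[(iii)] $\E\,\cE(V_j,P)\le(j+1)\sF_n$.
\end{itemize}

\paragraph{Step 1. Start from the best student}
Let $V$ be a minimizer of $L_P$, so that $\cE(V,P)=0$. Then $I(V;Z)\le\min\{\log|\cS|,I(P;Z)\}\le\Gamma$. Put $t_0=0$, and let $V_0$ be the output of Lemma~\ref{lem:compress}. Since $I(P;V_0)\le I(V;V_0)\le n\Gamma$, properties (i)--(iii) hold for $j=0$.

\paragraph{Step 2. Find an uninformative example}
Suppose that (i)--(iii) hold for $j$. By (i), the examples after time $t_j$ are i.i.d.\ with law $P$ given $(P,V_j,Z^{t_j})$. The chain rule and data processing give
\[
\sum_{t=t_j}^{t_j+An-1}I(V_j;Z_{t+1}\mid Z^t)=I(V_j;Z_{t_j+1},\dots,Z_{t_j+An}\mid Z^{t_j})\le I(V_j;P\mid Z^{t_j})=h_j.
\]
So some $t$ in this range satisfies $I(V_j;Z_{t+1}\mid Z^t)\le h_j/(An)$. Set $t_{j+1}=t$.

\paragraph{Step 3. Compress}
Given $(P,V_j,Z^t)$, the example $Z_{t+1}$ has law $P$. Apply Lemma~\ref{lem:compress} to the conditional law of $(P,V_j)$ given $Z^t$, and draw $V_{j+1}$ from the resulting kernel with fresh randomness. Property (i) is clear. Property (iii) follows by averaging the second inequality of \eqref{eq:compress} over $Z^t$. Since $V_{j+1}$ is independent of $P$ given $(V_j,Z^t)$, averaging the first inequality gives
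\[
h_{j+1}\le I(V_j;V_{j+1}\mid Z^t)\le n\,I(V_j;Z_{t+1}\mid Z^t)\le h_j/A.
\]
This proves (ii).

\paragraph{Step 4. Remove the remaining information}
The choice of $J$ gives $h_J\le n^{-2}$. Let the learner draw $\hat s$ from the conditional law of $V_J$ given $Z^{t_J}$, with fresh randomness. It uses only the prior and at most $AJn$ examples. The KL divergence between the laws of $(P,Z^{t_J},V_J)$ and $(P,Z^{t_J},\hat s)$ equals $h_J$. Since $0\le\cE\le1$, Pinsker's inequality yields
\[
\E\,\cE(\hat s,P)\le\E\,\cE(V_J,P)+\sqrt{h_J/2}\le(J+1)\sF_n+1/n.
\]
The prior was arbitrary, so Lemma~\ref{lem:minimax} gives \eqref{eq:upper}.\hfill$\square$

\subsubsection{Proof of Remark \ref{rem:norm}}
Only the bound on the risk changes. In Lemma~\ref{lem:compress}, the triangle inequality and Jensen's inequality give
\[
\E\|T(P)-V'\|\le\E\|T(P)-V\|+\E\|V-T(\bar P)\|+\E\|T(\bar P)-V'\|\le2\,\E\|T(P)-V\|+\sF_n.
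\]
In Step 1, take $V$ nearest to $T(P)$. Its error is at most $\sF_n$, as one-point priors show. By induction, the expected error of $V_j$ is at most $(2^{j+2}-1)\sF_n$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:geo}}
Write $G_P=\{s:\cE(s,P)\le\eps\}$.

\subsubsection{The lower bounds}
Let $P,P'\in B(Q,1/(8n))$. By Pinsker's inequality, $P^{\otimes n}$ and $P'^{\otimes n}$ are each within total variation $1/4$ of $Q^{\otimes n}$. They therefore share mass at least $1/2$. The risks of any learner at $P$ and $P'$ thus sum to at least $\frac12\min_s[\cE(s,P)+\cE(s,P')]$. This gives $R_n\ge\omega_n/2$.

Next let $\eps>2R_n$. Take a learner with worst-case risk below $\eps/2$ and output laws $q_P$. By Markov's inequality, $q_P(G_P)\ge1/2$. For $P\in B(Q,r)$, data processing gives
\[
nr\ge\KL(q_P\|q_Q)\ge\tfrac12\log\frac1{q_Q(G_P)}-\log2.
\]
So $H_\eps(Q,r)\le2nr+2$, and $\eps_n\le2R_n$.

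\subsubsection{The upper bound}
Let $m=\lceil n(36+8\log n)\rceil$ and $M=\lceil10\log n\rceil$. We prove
\begin{equation}\label{eq:Fgeo}
\sF_m\le\eps_n+2\lceil\log_2M\rceil\,\omega_n+2/n.
\end{equation}
Theorem~\ref{thm:main}, with $m$ in place of $n$ and $A=2$, then gives \eqref{eq:geo}.

Fix $\eps>\eps_n$ and a prior. Put $Q=\E P$, $\delta(P)=\KL(P\|Q)$, and $r_0=1/(8n)$. Then $I(P;Z)=\E\delta$. Call $P$ \emph{near} if $\delta(P)\le r_0$, and \emph{far} otherwise. Let $p$ be the probability that $P$ is far.

\paragraph{Step 1. A short list for the near teachers}
Let $\E_0$ denote expectation given that $P$ is near. If $p=1$, skip Steps 1 and 2 and choose $s_0$ arbitrarily. Since $H_\eps(Q,r_0)\le9/4<\log10$, some $q$ has $q(G_P)\ge1/10$ for all near $P$. A list of $M$ independent draws from $q$ misses a given $G_P$ with probability at most $1/n$. Hence some fixed list $s_1,\dots,s_M$ satisfies $\E_0\min_i\cE(s_i,P)\le\eps+1/n$.

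Group the near teachers by their best student on the list. Let $w_i$ and $P_i$ be the conditional weight and the mean of group $i$. The ball $B(Q,r_0)$ is convex, so it contains each $P_i$. The function $\Phi(P)=\min_sL_P(s)$ is concave, and $\Phi(P_i)\le L_{P_i}(s_i)$ gives
\[
\sum_iw_i\Phi(P_i)\le\E_0\Phi(P)+\eps+1/n.
\]

\paragraph{Step 2. Merge the list}
For $P',P''\in B(Q,r_0)$, consider
\[
g(\lambda)=\Phi(\lambda P'+(1-\lambda)P'')-\lambda\Phi(P')-(1-\lambda)\Phi(P''),\qquad0\le\lambda\le1.
\]
This function is concave and nonnegative, and $g(1/2)\le\omega_n$ by definition. Hence $g\le2\omega_n$. Merging the groups in pairs therefore raises $\sum_iw_i\Phi(P_i)$ by at most $2\omega_n$, and keeps all means in the ball. After $\lceil\log_2M\rceil$ rounds one group is left. The best student $s_0$ for its mean satisfies
\[
\E_0\,\cE(s_0,P)\le\eps+1/n+2\lceil\log_2M\rceil\,\omega_n.
\]

\paragraph{Step 3. Encode the far teachers}
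If $p\le1/n$, always output $s_0$. This uses no information and adds at most $1/n$ to the risk.

Suppose that $p>1/n$. For $i\ge1$, let $q_i$ attain $H_\eps(Q,2^ir_0)$. Output $V=s_0$ if $P$ is near. If $2^{i-1}r_0<\delta(P)\le2^ir_0$, draw $V$ from $q_i$ conditioned on $G_P$. In that case the excess risk is at most $\eps$, and $\log(1/q_i(G_P))\le4n\delta+2$. Apply \eqref{eq:radius} with the distribution $\bar q$ that mixes the point mass at $s_0$, with weight $1-p$, and each $q_i$, with weight $p2^{-i}$:
\[
I(P;V)\le(1-p)\log\frac1{1-p}+\E\Big[\mathbf 1_{\rm far}\Big(\log\frac1p+i\log2+4n\delta+2\Big)\Big].
\]
The first term is at most $p$, and $\log(1/p)\le\log n$. For a far teacher, $1\le i\le2^{i-1}<8n\delta$. Therefore
\[
I(P;V)\le\E\big[8n\delta(3+\log n)+12n\delta\big]\le m\,I(P;Z).
\]
Letting $\eps$ decrease to $\eps_n$ proves \eqref{eq:Fgeo}.\hfill$\square$

\subsection{Gaussian Case Study (Proof of Corollary \ref{cor:gauss})}

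\subsubsection{Reduction to Euclidean geometry}
Let $P_f$ be the law of $(X,Y)$, so that $\KL(P_f\|P_g)=\|f-g\|^2/2$. By data processing and \eqref{eq:radius}, every learner satisfies $I(f;\hat s)\le\frac n2\E\|f-\E f\|^2$. Hence $\sG_{n/2}\le R_n$.

For the upper bound, let $\cT$ be the convex hull of $\{P_f:f\in\cF_T\}$. Each $P\in\cT$ has a regression function $f_P\in\cF_T$, and its excess risks depend only on $f_P$. Comparing with the zero regression function in \eqref{eq:radius} gives $\Gamma\le1/8$. For $Q\in\cT$ and $u\in\mathbb R^k$, Hoeffding's lemma gives
\[
\log\E_Q\big[e^{\langle u,Y-f_Q(X)\rangle}\,\big|\,X\big]\le\tfrac12|u|^2+\tfrac18|u|^2.
\]
Apply the Donsker--Varadhan inequality conditionally on $X$, with $u=\frac45(f_P(X)-f_Q(X))$. This yields $\KL(P\|Q)\ge\frac25\|f_P-f_Q\|^2$. Thus $I(P;Z)\ge\frac25\E\|f_P-\E f_P\|^2$ for every prior on $\cT$, and so $\sF_n\le\sG_{2n/5}$. Theorem~\ref{thm:main} for $\cT$ now gives \eqref{eq:gauss}.

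\subsubsection{The product rule}
Fix a prior, and put $\rho^2=\E\|f-\E f\|^2$ and $h=t\rho^2/2$. Partition each of $\cF_T$ and $\cS$ into at most $e^h$ cells, with diameters at most $d_T$ and $d_S$. Let $s_f$ be a best student for $f$. Let $U$ record the cells of $f$ and $s_f$, and put $g=\E[f\mid U]$. Then $\E\|f-g\|\le\min\{d_T,\rho\}$.

Let $V$ be the student closest to $g$ in the cell of $s_f$. It is a function of $U$, so $I(f;V)\le2h=t\rho^2$. Moreover,
\[
\cE(V,f)=\|V-g\|^2-\|s_f-g\|^2+2\langle f-g,s_f-V\rangle\le2d_S\|f-g\|.
\]
Taking expectations and optimizing over the partitions proves \eqref{eq:product}. Under the power bounds on $e_T$ and $e_S$, the resulting expression is largest at $h=(t/2)^{1/(2\beta+1)}$, which gives \eqref{eq:rate}.

\subsubsection{Optimality of the exponent}
Let $k=1$, and let $\mu$ be uniform on $d=\lceil n^{1/(2\beta+1)}\rceil$ points. Take $\cF_T=[-a,a]^d$ and $\cS=\{\pm b\}^d$, with $a=d^{-\beta}/4$ and $b=d^{-\alpha}/4$. Cutting each coordinate into $\lfloor e^{h/d}\rfloor\ge\max\{1,h/d\}$ intervals shows that $e_T(h)\le h^{-\beta}$. Also $e_S(h)\le2b$ always and $e_S(h)=0$ for $h\ge d$, so $e_S(h)\le h^{-\alpha}$.

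Draw $f$ uniformly from $\{\pm a\}^d$. Flipping one sign changes the data law by a divergence of $2na^2/d\le1/8$. Each wrong sign of the student costs $4ab/d$. By Lemma~\ref{lem:assouad}, $R_n\ge ab=d^{-(\alpha+\beta)}/16$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:tight}}
Labels take values in $\{\pm1\}$. For $0\le a\le1/4$, the divergence between labels with means $a$ and $-a$ is $a\log\frac{1+a}{1-a}\le3a^2$.

\subsubsection{Part (a)}
\paragraph{Step 1. Construction}
Put $N=An$, $u=1/(4\sqrt N)$, and $K=\lfloor\log N/(2\log(256A))\rfloor$. For $j=1,\dots,K$, block $j$ consists of $d_j=(256A)^j$ inputs, each of mass $d_j^{-2}$. The remaining mass lies on one input with a fair label. At an input $x$ of block $j$, the label has mean $ud_j\theta_x$, where $\theta_x\in[-1,1]$ is arbitrary. Note that $ud_j\le1/4$. These laws form a convex class. Let $\cS$ contain all classifiers. Then
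\[
\cE(s,\theta)=u\sum_{j=1}^K\frac1{d_j}\sum_{x\in\text{block }j}|\theta_x|\,\mathbf 1\{s(x)\theta_x<0\}.
\]

\paragraph{Step 2. The minimax risk}
Let the $\theta_x$ be independent uniform signs. Flipping one changes the law of $N$ examples by a divergence of at most $3Nu^2=3/16$. By Lemma~\ref{lem:assouad}, $R_N\ge Ku/4$.

\paragraph{Step 3. The single-letter bound}
Fix any prior, and let $v_j\le1$ be the average of $\mathrm{Var}(\theta_x)$ over block $j$. By Pinsker's inequality, the information budget satisfies
\[
h:=n\,I(P;Z)\ge\frac{nu^2}2\sum_jd_jv_j=\frac1{32A}\sum_jd_jv_j.
\]
Let $i\in\{0,\dots,K\}$ be the largest index with $\sum_{j\le i}d_j\le h$. Let $V$ use the sign of $\theta_x$ on blocks $1,\dots,i$, and the sign of $\E\theta_x$ on the other blocks, with $\mathrm{sign}(0)=1$. The entropy of $V$ is at most $h$, so $V$ is feasible in \eqref{eq:F}.

Blocks $j\le i$ contribute no excess risk, and a block $j>i$ contributes at most $u\sqrt{v_j}$. If $i<K$, then $h<2d_{i+1}$. Hence $v_{i+1+l}\le\min\{1,64A(256A)^{-l}\}\le4^{-l}$ for $l\ge0$. Summing gives $\sF_n\le2u$. Since $A\le n$, we also have $1/n\le4u$. Therefore $R_N\ge Ku/4\ge\frac K{24}(\sF_n+1/n)$.

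\subsubsection{Part (b)}
Put $u=1/(4\sqrt n)$. The input is a special point $x_0$ with probability $1/2$, and otherwise is uniform on $\mathbb F_2^{n+2}$. Teachers are indexed by $a\in\mathbb F_2^{n+2}$. The label of a vector $x$ is $(-1)^{\langle a,x\rangle}$, and the label of $x_0$ has mean $u(-1)^{a_1}$. The two students differ only at $x_0$. The worse one has excess risk $u/2$.

Distinct teachers have infinite divergence, so always returning the better student is $1$-stable. Thus $\sS_1=0$.

Fix a prior $\pi$, and let $p\le1/2$ be the probability of the less likely value of $a_1$. A sign with mean $c$ has entropy at least $(1-c^2)\log2$. With Parseval's identity, this gives
\[
I(P;Z)\ge\frac{\log2}2\Big(1-\sum_a\pi(a)^2\Big)\ge\frac{\log2}2\cdot2p(1-p)\ge\frac p3.
\]
If $p\le1/n$, a constant student has excess risk at most $1/n$. Otherwise, the better student has entropy at most $p\log(e/p)\le3\log(en)\,I(P;Z)$. So $\sF_{3\log(en)}\le1/n$.

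Finally, let $a$ be uniform. With probability at least $3/4$, the first basis vector lies outside the span of the observed vectors. Given such inputs, the labels of these vectors are independent of $a_1$. The labels at $x_0$ contribute a divergence of at most $3nu^2=3/16$. By Lemma~\ref{lem:assouad}, $R_n\ge\frac34\cdot\frac14\cdot\frac u2=3/(128\sqrt n)$.\hfill$\square$

\end{document}
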